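# Relative Information Gain and Gaussian Process Regression under Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When inputs depend on past responses, error bounds for Gaussian process regression involve the information gain, and for arbitrary dependence this is unavoidable. For fixed inputs, Flynn (2025) obtained bounds in terms of the smaller relative information gain, the difference between the information gains at two learning rates. We prove that the relative information gain also controls the error whenever the inputs are generated by linear time-invariant feedback. No stability, mixing or growth condition is needed, so the information gain itself may be linear in the sample size. The ratio of the two learning rates, a constant under fixed design, becomes of the order of the effective dimension, and we show that polynomial growth of this ratio is necessary. As a special case, the worst-case $(1-\delta)$-quantile of the likelihood ratio statistic of a Gaussian autoregression of order $p$, over all coefficients and sample sizes, is of exact order $p\log(p/\delta)$.

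## 1. Introduction

The setting of this paper is the regression model
$$y_t=\langle f^\star,x_t\rangle+\varepsilon_t,\qquad t=0,\dots,n-1.\tag{1}$$
The target $f^\star$ and the inputs $x_t$ lie in a real Hilbert space $\mathcal H$. Inputs are identified with their feature vectors, so the kernel is $k(x,x')=\langle x,x'\rangle$. The noise has variance $\sigma^2$, and $x_t$ may depend on earlier responses.

Let $K_n$ be the kernel matrix and $V_n=\sum_t x_t\otimes x_t$. For learning rates $\eta>\beta>0$, the effective dimension, the information gain and the relative information gain are
$$d_n(\eta)=\operatorname{tr}\big(V_n(V_n+\tfrac1\eta I)^{-1}\big),\qquad \gamma_n(\eta)=\tfrac12\log\det(I+\eta V_n),\qquad \gamma_n(\eta,\beta)=\gamma_n(\eta)-\gamma_n(\beta).$$
Under the prior $\mathcal{GP}(0,\eta\sigma^2k)$, the posterior mean is the kernel ridge estimate $\hat f$. Its stochastic error is measured by the self-normalised statistic
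$$Z_n(\eta)=\sigma^{-2}\,\varepsilon^\top K_n(K_n+\tfrac1\eta I)^{-1}\varepsilon .$$
In particular, $\|\hat f-f^\star\|_{V_n+I/\eta}\le\sigma\sqrt{Z_n(\eta)}+\|f^\star\|/\sqrt\eta$. A bound on $Z_n(\eta)$ therefore gives both a risk bound and a confidence ellipsoid.

Two regimes are well understood. For fixed inputs, the excess risk is controlled by $\gamma_n(\eta,\beta)$ with $\eta/\beta$ constant, which is of the order of the effective dimension (Flynn, 2025). For arbitrary adaptive inputs, with probability at least $1-\delta$,
$$Z_n(\eta)\le2\gamma_n(\eta)+2\log(1/\delta)\tag{2}$$
(Abbasi-Yadkori et al., 2011), and this cannot be improved in general (Lattimore, 2023). These regimes are the two ends of the scale, $\beta\asymp\eta$ and $\beta=0$.

We study the classical dependent designs, in which the inputs are linear filters of the past. They include autoregressions of finite and infinite order, long-memory processes and linear control loops driven by one noise source. Here (2) can be very weak, since a single explosive root makes $\gamma_n(\eta)$ linear in $n$. We show that these designs lie strictly between the two ends of the scale, and we determine where.

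### 1.1 Contributions

Let $\bar d_n$ and $\bar\gamma_n$ denote the quantities above with $\mathbb EV_n$ in place of $V_n$. Our main result, Theorem 2, states that under any linear feedback, with probability at least $1-\delta$,
$$Z_n(\eta)\le C\Big[\bar\gamma_n\Big(\eta,\frac{\eta}{2+\bar d_n(\eta)}\Big)+\big(1+\bar d_n(\eta)\big)\log\frac1\delta\Big].$$
The constant is universal. We deduce this from a bound that can be computed from the data (Proposition 1).

For $p$ regressors, the result gives $Z_n(\infty)\le Cp\log(p/\delta)$, with no dependence on the sample size or the dynamics. Theorem 4 gives a matching lower bound for autoregressions of order $p$. Hence the effective dimension alone does not suffice, and neither does the chi-squared order $p+\log(1/\delta)$.

Finally, we obtain nonparametric rates of convergence for autoregressions of infinite order that need not be stable.

### 1.2 Outline

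Section 2 reviews related work and Section 3 defines linear feedback. Section 4 states the upper and lower bounds and explains the main ideas. Section 5 gives rates of convergence. Complete proofs are in the appendices.

## 2. Related Work

### 2.1 Self-Normalised Bounds and the Information Gain

Log-determinant bounds for adaptive regression go back to Lai and Wei (1982). Inequality (2) comes from the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011); see Whitehouse et al. (2023) for Hilbert spaces. Lattimore (2023) and Hu and Simchi-Levi (2026) prove lower bounds for general adaptive designs.

Chen et al. (2026) show that $Z_n(\infty)$ can be linear in $n$ already in dimension two. They obtain a scale-invariant bound when the conditional laws of the inputs have bounded densities with respect to one fixed measure. That condition fails for autoregressions of order at least two, where the next input lies on a line determined by the past.

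Flynn (2025) introduced the relative information gain and derived it from a localised PAC-Bayesian bound (Catoni, 2007). We also use localisation, but with a non-Gaussian localised prior.

### 2.2 Autoregression and Linear System Identification

Lai and Wei (1983) proved that least squares is strongly consistent for autoregressions with arbitrary roots. Chan and Wei (1988) found its limit law under unit roots. Mikusheva (2007) and Holberg and Ditlevsen (2023) give asymptotically uniform confidence sets over certain classes of stable and near-unit roots.

The closest finite-sample results are those of Simchowitz et al. (2018), Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019). They cover vector systems, which we do not. Their bounds depend on the system through Gramians or Jordan decompositions. To our knowledge, no earlier finite-sample bound on $Z_n$ is uniform over both the dynamics and the sample size for general $p$. Gaussian process priors on lag coefficients are standard in system identification (Pillonetto et al., 2011).

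## 3. Linear Feedback and the Relative Information Gain

We make two assumptions throughout.

**Assumption 1.** The variables $\varepsilon_0,\dots,\varepsilon_{n-1}$ are independent and $\mathcal N(0,\sigma^2)$.

**Assumption 2 (linear feedback).** There are deterministic $\psi_1,\psi_2,\ldots\in\mathcal H$ such that $x_t=\sum_{j=1}^t\psi_j\varepsilon_{t-j}$.

The sequence $(\psi_j)$ is arbitrary and need not be known. We write $C,c>0$ for universal constants, which may change from line to line, and we always take $\delta\in(0,1/2]$.

The identity $\bar d_n(\eta)=2\eta\bar\gamma_n'(\eta)$ (Flynn, 2025, Proposition 1) and monotonicity of $\bar d_n$ give
$$\bar\gamma_n(\eta,\beta)\le\min\big\{\bar\gamma_n(\eta),\ \tfrac12\bar d_n(\eta)\log(\eta/\beta)\big\}.\tag{3}$$
Thus the relative information gain does not depend on how large the largest eigenvalues are.

### 3.1 Illustrative Examples

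An autoregression of order $p$ started at rest is
$$y_t=\sum_{j=1}^p\theta_j^\star y_{t-j}+\varepsilon_t,\qquad y_t=0\ \text{ for }t<0.\tag{4}$$
Assumption 2 holds for every $\theta^\star$, with $x_t=(y_{t-1},\dots,y_{t-p})$. Put $a(z)=1-\sum_j\theta_j^\star z^j$. For fixed $\eta$, the information gain has very different growth in the three classical cases.

| Zeros of $a$ | Growth of $\gamma_n(\eta)$ |
|---|---|
| All outside the closed unit disc (stable) | $\frac p2\log n$ |
| $a(z)=(1-z)^p$ (unit roots) | $\frac{p(p+1)}2\log n$ |
| One inside the unit disc (explosive) | linear in $n$ |

In all three cases $\bar d_n(\eta)\le p$. The limit $Z_n(\infty)=\|\hat\theta-\theta^\star\|_{V_n}^2/\sigma^2$, where $\hat\theta$ is a least squares estimate, is the likelihood ratio statistic for known $\sigma$.

For a nonparametric example, take $p=\infty$ in (4) and $x_t=(\sqrt{\kappa_j}\,y_{t-j})_{j\ge1}\in\ell^2$. This gives the lag coefficients independent Gaussian priors with variances proportional to $\kappa_j$, and $\|f^\star\|^2=\sum_j(\theta_j^\star)^2/\kappa_j$. Correlated priors are covered in the same way.

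## 4. Excess Risk Bounds under Linear Feedback

Fix a deterministic subspace $\mathcal H_\parallel\subseteq\mathcal H$ of dimension at most $D$, where $D\ge1$. Let $K_n^\perp$ be the kernel matrix of the inputs projected onto its orthogonal complement, and put $\gamma_n^\perp(\eta)=\frac12\log\det(I+\eta K_n^\perp)$. Our first result removes the directions in $\mathcal H_\parallel$ from the information gain, however large the inputs are in those directions.

**Proposition 1.** *For every $n\ge1$ and $\eta>0$, with probability at least $1-\delta$,*
$$Z_n(\eta)\le16\,\gamma_n^\perp(\eta)+CD\log\frac{D\,(1+\eta\|K_n^\perp\|)}{\delta}.$$

We sketch the proof. Each $f\in\mathcal H$ has fitted values $H\xi$, where $\xi=\varepsilon/\sigma$ and $H$ is a strictly lower triangular Toeplitz matrix. A localised PAC-Bayesian argument reduces the problem to bounding $\log\det(I+H^\top H)$ for those $f\in\mathcal H_\parallel$ for which $H\xi$ is small. Such an $H$ can have singular values that are exponentially large in $D$. Bounding all of them by the largest would lose a factor of about $D$, so we bound their product directly.

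First, a curve-length estimate shows that the directions in which $H$ is large lie almost inside the column space of the design matrix. Second, lower triangular Toeplitz matrices commute. Since $H\xi$ is small, convolution with a suitably normalised version of $\xi$ almost annihilates these directions.

Each large singular value of $H$ therefore yields a small singular value of a second design matrix, in which the noise is applied twice. The Gram determinant of that matrix is a polynomial of degree at most $4D$ in $\xi$, so it is rarely smaller than $(\delta/D)^{CD}$. The details are in Appendices A and B.

Let $Q_{n,\eta}$ be the posterior in (1) under the prior $\mathcal{GP}(0,\eta\sigma^2k)$. For a vector $g$ of function values, the excess risk is $R_n(g)=\frac1n\sum_t(g_t-\langle f^\star,x_t\rangle)^2$.

**Theorem 2.** *Let $n\ge1$ and $\eta>0$, and put*
$$\beta=\frac{\eta}{2+\bar d_n(\eta)},\qquad \Gamma=\bar\gamma_n(\eta,\beta)+\big(1+\bar d_n(\eta)\big)\log\frac1\delta .$$
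*With probability at least $1-\delta$,*
$$Z_n(\eta)\le C\Gamma\qquad\text{and}\qquad\int R_n\,\mathrm dQ_{n,\eta}\le\frac{C\sigma^2\Gamma+\|f^\star\|^2/(2\eta)}{n}.$$

By (3), $\Gamma$ is at most of order $(1+\bar d_n)\log((2+\bar d_n)/\delta)$. The bounds on $Z_n$ use only Assumptions 1 and 2, so they also apply to misspecified models.

**Corollary 3.** *Let $y_t=\mu_t+\varepsilon_t$, where $\mu_t=\sum_{j=1}^tb_j\varepsilon_{t-j}$ and $(b_j)$ is any real sequence. Let the columns of $X$ be any $p$ fixed lags of $y$, or any $p$ fixed strictly causal linear time-invariant filters of $y$. With probability at least $1-\delta$, the least squares fit satisfies*
$$\|X\hat\theta-\mu\|^2\le\min_\theta\|X\theta-\mu\|^2+C\sigma^2p\log(p/\delta).$$

*Proof.* Apply Proposition 1 with $\mathcal H_\parallel=\mathcal H=\mathbb R^p$. The bound does not depend on $\eta$, and $\sigma^2Z_n(\eta)$ increases to $\|P\varepsilon\|^2$, where $P$ projects onto the columns of $X$. Finally, $\|X\hat\theta-\mu\|^2=\|(I-P)\mu\|^2+\|P\varepsilon\|^2$. ∎

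### 4.1 Lower Bounds

Let $q_p(\delta)$ be the smallest number such that $\mathbb P(Z_n(\infty)>q_p(\delta))\le\delta$ in (4), for all $n$ and all $\theta^\star\in\mathbb R^p$.

**Theorem 4.** *There are universal constants $p_0$ and $\delta_0>0$ such that the following hold.*

*(a) If $a(z)=(1-z)^p$, $p\ge p_0$ and $n\ge p^2$, then $Z_n(\infty)\ge cp\log p$ with probability at least $1-C/\log p$.*

*(b) If $a(z)=(1-2z)^p$ and $\delta\le\delta_0$, then for some $n>p$, $Z_n(\infty)\ge cp\log(1/\delta)$ with probability greater than $\delta$.*

*Consequently, $cp\log(p/\delta)\le q_p(\delta)\le Cp\log(p/\delta)$ for all $p\ge1$ and $\delta\le1/2$.*

If $\eta\to\infty$ with $\eta/\beta$ fixed, both $\gamma_n(\eta,\beta)$ and $\bar\gamma_n(\eta,\beta)$ tend to $\frac p2\log(\eta/\beta)$, while $n\int R_n\,\mathrm dQ_{n,\eta}$ tends to $\sigma^2(Z_n(\infty)+p)$. Part (a) therefore shows that the ratio $\eta/\beta$ in Theorem 2 must grow at least like a power of the effective dimension. Part (b) shows that the factor in front of $\log(1/\delta)$ is also necessary.

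## 5. Rates of Convergence for Autoregressions of Infinite Order

Consider the nonparametric example of Section 3.1, with $\sigma$ and $\delta$ fixed. Both results below are proved in Appendix D.

**Corollary 5.** *Let $\kappa_j=j^{-b}$ with $b>1$, and $\eta=n^{-1/(1+b)}$. Suppose that $\|f^\star\|<\infty$ and that $a$ has no zero on the unit circle. With probability at least $1-\delta$,*
$$\int R_n\,\mathrm dQ_{n,\eta}=O\big(n^{-b/(1+b)}\big).$$

This is the fixed-design rate of Flynn (2025, Corollary 8). Explosive roots are allowed.

**Corollary 6.** *Let $\kappa_j=\varrho^{2j}$ with $0<\varrho<1$, and $\eta=1$. Uniformly over $\|f^\star\|\le B$, with probability at least $1-\delta$,*
$$\int R_n\,\mathrm dQ_{n,\eta}=O\Big(\frac{\log n\,\log\log n}{n}\Big).$$

Here there is no condition on the roots. By comparison, $\bar\gamma_n(1)$ is of order $\log^2n$ already for white noise. Once the ball contains an explosive process, (2) gives no uniform convergence at all.

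## 6. Discussion

Under linear feedback, the error of Gaussian process regression is controlled by the relative information gain at a ratio of learning rates determined by the effective dimension. The information gain can be arbitrarily larger than the error, while the effective dimension can be too small by a logarithmic factor.

Our results concern Gaussian noise, a system started at rest and a deterministic sample size. The features must be linear in the past noise, which excludes bandit algorithms and nonlinear kernels applied to lagged responses. Any extension to several noise sources needs a further condition, because least squares can then be inconsistent (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). We do not know whether Theorem 2 holds with the empirical relative information gain, or whether the factor $\log\log n$ in Corollary 6 is needed.

## Appendix A. The Information Gain of a Filter with Small Fitted Values

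Identify $\mathbb R^n$ with the commutative algebra $\mathcal A=\mathbb R[z]/(z^n)$, with the Euclidean norm of the coefficients. For $g\in\mathcal A$, let $T(g)$ be the lower triangular Toeplitz matrix of multiplication by $g$. An element is invertible exactly when its constant term is nonzero. If $g$ is the truncation of a function analytic on the closed unit disc, Parseval's identity bounds $\|T(g)\|$ by the maximum of that function on the unit circle.

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $P_{\mathcal U}$ for orthogonal projection onto $\mathcal U$.

In this appendix, $\xi\sim\mathcal N(0,I_n)$ and $\mathcal S\subseteq\mathcal A$ is a fixed subspace of dimension $p\ge1$. For $h\in\mathcal S$ we write $H=T(h)$, so that $H\xi=h\xi$. Almost surely $\xi$ is invertible, and then $h\mapsto h\xi$ is injective.

### A.1 Auxiliary Lemmas

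The first lemma removes the dependence on $n$. It is a matrix version of the leverage-reducing reweighting of Cohen et al. (2015).

**Lemma 7.** *There is a deterministic subspace $\mathcal U_0\subseteq\mathbb R^n$ of dimension at most $64p^3/\delta$ such that, with probability at least $1-2\delta$,*
$$\|HP_{\mathcal U_0^\perp}\|_F^2\le8\|h\xi\|^2\qquad\text{for all }h\in\mathcal S.$$

*Proof.* Fix a basis $h_1,\dots,h_p$ of $\mathcal S$, and let $V$ be the Gram matrix of $h_1\xi,\dots,h_p\xi$. It is almost surely positive definite, so there is $\epsilon>0$ with $\mathbb P(V\succeq\epsilon I)\ge1-\delta$. Put $\ell=32p^2/\delta$ and $M(\Sigma)=\sum_{i,j}\Sigma_{ij}H_i^\top H_j$. The function
$$\Sigma\mapsto\log\det(I+M(\Sigma))+\epsilon\operatorname{tr}\Sigma-\ell\log\det\Sigma$$
attains its minimum over positive definite matrices, because the first term is nonnegative and the rest is coercive. At a minimiser, let $W=(I+M(\Sigma))^{-1}$ and $(G_0)_{ij}=\operatorname{tr}(H_iWH_j^\top)$. Stationarity gives
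$$G:=G_0+\epsilon I=\ell\Sigma^{-1},\qquad \operatorname{tr}(I-W)=\operatorname{tr}(\Sigma G_0)\le\ell p.$$
For $h=\sum_iv_ih_i$, the inequality $vv^\top\preceq(v^\top\Sigma^{-1}v)\Sigma$ gives $H^\top H\preceq(v^\top\Sigma^{-1}v)M(\Sigma)$. Hence
$$\|HW^{1/2}\|^2\le v^\top Gv/\ell.\tag{5}$$

Realise $\xi$ as $(I-W)^{1/2}\xi'+W^{1/2}\xi''$, with $\xi',\xi''$ independent standard Gaussians, and condition on $\xi'$. Let $\Pi$ project onto the orthogonal complement of $\{H(I-W)^{1/2}\xi':h\in\mathcal S\}$. Then $\|h\xi\|\ge\|\Pi HW^{1/2}\xi''\|$. Since $\Pi$ has corank at most $p$, (5) gives
$$\|\Pi HW^{1/2}\|_F^2\ge v^\top(G_0-G/4)v.$$

Pass to a $G$-orthonormal basis of $\mathcal S$, and let $B_1,\dots,B_p$ be the corresponding matrices $\Pi HW^{1/2}$. Then $\|B_i\|_F\le1$ and $\|B_i\|^2\le1/\ell$, so
$$\operatorname{Var}\langle B_i\xi'',B_j\xi''\rangle\le2\|B_i^\top B_j\|_F^2\le2/\ell .$$
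By Markov's inequality, the Gram matrix of the $B_i\xi''$ is within $1/4$ of its mean in Frobenius norm with probability at least $1-\delta$. On this event $V\succeq G_0-G/2=G/2-\epsilon I$. Adding $V\succeq\epsilon I$ gives $G_0\preceq G\preceq4V$.

Let $\mathcal U_0$ be spanned by the eigenvectors of $W$ with eigenvalues below $1/2$. Then $\dim\mathcal U_0\le2\ell p$ and $P_{\mathcal U_0^\perp}\preceq2W$, which proves the lemma. ∎

The second lemma turns the relevant part of the noise into a bounded multiplier.

**Lemma 8.** *Let $N=1+\dim\mathcal U_0$. There are an invertible $m\in\mathcal A$ with $\|m\|^2=N$ and an $n\times n$ matrix $A$ with the following properties.*

1. *$Am=m$, and $A$ vanishes on $\mathcal U^\perp$, where $\mathcal U=\mathcal U_0+\mathbb Rm$.*
2. *$\|H(I-A)\|_F\le\|HP_{\mathcal U_0^\perp}\|_F$ for every $H$.*
3. *The element $\zeta(v):=(Av)/m$ satisfies $\|T(\zeta(v))\|\le2\|P_{\mathcal U}v\|$ for every $v$.*

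*Proof.* Let $(u_i)$ be an orthonormal basis of $\mathcal U_0$, viewed as polynomials. By the Fejér–Riesz theorem, there is a real polynomial $m$ of degree less than $n$, with no zero in the closed unit disc, such that $|m|^2=1+\sum_i|u_i|^2$ on the unit circle. Thus $\|m\|^2=N$. For $u\in\mathcal U_0$, Cauchy–Schwarz gives $|u/m|\le\|u\|$ on the circle, so $\|T(u/m)\|\le\|u\|$.

Put $\hat m=m/\sqrt N$ and $A=\hat m\hat m^\top+P_{\mathcal U_0}(I-\hat m\hat m^\top)$. Property 1 is immediate, and property 2 follows from $I-A=P_{\mathcal U_0^\perp}(I-\hat m\hat m^\top)$. For property 3 we may assume $v\in\mathcal U$. Then $\zeta(v)=\langle v,\hat m\rangle/\sqrt N+u/m$, where $u\in\mathcal U_0$ and $\|u\|\le\|v\|$. ∎

The third lemma bounds how fast a column space can turn along a line.

**Lemma 9.** *Let $X(s)=X(0)+sX'$ have $p$ columns and be injective for some $s\in\mathbb R$. Let $P(s)$ project onto its range, and put $V(s)=X(s)^\top X(s)$. Then*
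$$\int_{\mathbb R}\|(I-P(s))X'V(s)^{-1/2}\|_F\,\mathrm ds\le\pi p.$$

*Proof.* Let $\omega(s)$ be the exterior product of the columns. It is a nonzero vector-valued polynomial of degree at most $p$. The integrand is the speed of the curve $\omega/\|\omega\|$. To see this, make a constant change of basis so that the columns $c_i$ are orthonormal at the given $s$. The component of $\omega'$ orthogonal to $\omega$ is then the sum of the mutually orthogonal terms $c_1\wedge\dots\wedge(I-P)c_i'\wedge\dots\wedge c_p$.

By Crofton's formula (Edelman and Kostlan, 1995), the length of this curve is $\pi$ times the expected number of zeros of $s\mapsto\langle g,\omega(s)\rangle$ on $\{\omega\ne0\}$, where $g$ is a standard Gaussian vector. Almost surely there are at most $p$ zeros. ∎

### A.2 The Main Estimate

**Proposition 10.** *Let $Q=650p^4/\delta^2$. With probability at least $1-6\delta$, every $h\in\mathcal S$ with $\|h\xi\|\le Q^{-5}$ satisfies*
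$$\log\det(I+H^\top H)\le14p\log Q.$$

*Proof.* We use the objects from Lemmas 7 and 8. Note that $Q\ge10pN/\delta$. Give $\mathcal S$ the Euclidean norm $|h|^2=\|hm\|^2+\|H(I-A)\|_F^2$. For $j=1,2$, define linear maps from $\mathcal S$ to $\mathbb R^n\oplus\mathbb R^{n\times n}$ by
$$X_jh=\big(\zeta(\xi)^jhm,\ H(I-A)\big),$$
and let $G_j=X_j^*X_j$. Let $P$ project onto the range of $X_1$. The map $X_1$ is affine in $\xi$, and its derivative in the direction $v$ is $(\partial_vX_1)h=(HAv,0)$. Since $\zeta(\xi+s\hat m)=\zeta(\xi)+s/\sqrt N$, the element $\zeta(\xi)$ is almost surely invertible. Hence both maps are almost surely injective.

**Step 1: four estimates.** We claim that the following hold together with probability at least $1-6\delta$, where $(e_i)$ is an orthonormal basis of $\mathcal U$:
$$\|X_1h\|\le Q\|h\xi\|\quad\text{for all }h\in\mathcal S,\tag{6}$$
$$\|T(\zeta(\xi))\|\le Q,\tag{7}$$
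$$\textstyle\sum_i\|(I-P)(\partial_{e_i}X_1)G_1^{-1/2}\|_F\le Q,\tag{8}$$
$$\det G_2\ge Q^{-8p}.\tag{9}$$

For (6), take a Frobenius-orthonormal basis of $\{H(I-A):h\in\mathcal S\}$ and apply Markov's inequality. With probability at least $1-\delta$, $\|H(I-A)\xi\|^2\le(p/\delta)\|H(I-A)\|_F^2$ for all $h$. We have $\zeta(\xi)hm=h\xi-H(I-A)\xi$. On the event of Lemma 7, it follows that $\|X_1h\|\le(1+\sqrt{8p/\delta}+\sqrt8)\|h\xi\|$.

For (7), Markov's inequality gives $\|P_{\mathcal U}\xi\|^2\le N/\delta$ with probability at least $1-\delta$.

For (8), condition on the component of $\xi$ orthogonal to $e_i$. By Lemma 9, the $i$th term has expectation at most $\pi p/\sqrt{2\pi}\le2p$. The sum is therefore at most $2pN/\delta$ with probability at least $1-\delta$.

For (9), write $\xi=\xi^\perp+s\hat m$ with $\xi^\perp\perp\hat m$, and condition on $\xi^\perp$. Then $\det G_2$ is a nonzero polynomial $F(s)$ of degree at most $4p$, and $s$ is standard Gaussian. With probability at least $1-\delta$, $s$ is at distance at least $\delta/(4p)$ from every complex root $r$ of $F$. Put $s'=s+\sqrt N(1+Q)$. Replacing $s$ by $s'$ adds $(1+Q)I$ to $T(\zeta(\xi))$. On the event (7), the resulting matrix does not decrease norms, so $F(s')\ge1$. Therefore
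$$\frac1{F(s)}\le\frac{F(s')}{F(s)}=\prod_r\frac{|s'-r|}{|s-r|}\le\Big(1+\frac{4p\sqrt N(1+Q)}\delta\Big)^{4p}\le Q^{8p}.$$

**Step 2: applying the noise a second time.** Assume (6)–(9), and let $h\in\mathcal S$ satisfy $\|X_1h\|\le1$. Define $Yv=(HAv,0)=(\partial_vX_1)h$ for $v\in\mathbb R^n$. This map vanishes on $\mathcal U^\perp$, so (8) gives
$$\|(I-P)Y\|_F\le Q.$$
Let $M=T(\zeta(\xi))\oplus I$. Then $X_2=MX_1$, and $\|M\|,\|X_1\|\le Q$ by (7). Since $HAv=\zeta(v)hm$ and $\mathcal A$ is commutative,
$$\|MYv\|=\|\zeta(v)\cdot\zeta(\xi)hm\|\le2\|v\|\,\|X_1h\|\le2\|v\|.$$

Write $PY=X_1L$ for a linear map $L:\mathbb R^n\to\mathcal S$. Then $X_2L=MY-M(I-P)Y$, so
$$\|G_2^{1/2}L\|=\|X_2L\|\le2+Q^2\le2Q^2.$$
The factorisation $PY=X_1G_2^{-1/2}(G_2^{1/2}L)$ shows that the $i$th singular value of $PY$ is at most $2Q^3$ times that of $G_2^{-1/2}$.

**Step 3: conclusion.** For every $v$,
$$\|Hv\|^2\le3\|PYv\|^2+3\|(I-P)Yv\|^2+3\|H(I-A)v\|^2,$$
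and $\|H(I-A)\|_F\le\|X_1h\|\le1$. For positive semi-definite matrices, $\log\det(I+B+B')\le\log\det(I+B)+\operatorname{tr}B'$. Hence
$$\log\det(I+Q^{-8}H^\top H)\le\log\det(I+G_2^{-1})+3Q^{-8}(Q^2+1).$$
Since $\|G_2\|\le Q^4$, (9) bounds the right-hand side by $p\log(1+Q^4)+8p\log Q+1\le14p\log Q$. Finally, if $\|h\xi\|\le Q^{-5}$, then (6) allows us to apply this bound to $Q^4h$. ∎

## Appendix B. PAC-Bayesian Bounds

### B.1 Proof of Proposition 1

The case $n=1$ is trivial. We may replace $\mathcal H$ by the finite-dimensional span of $\mathcal H_\parallel$ and $\psi_1,\dots,\psi_{n-1}$. Let $\mathcal H_\perp$ be the orthogonal complement of $\mathcal H_\parallel$, and let $V^\perp$ be the compression of $V_n$ to $\mathcal H_\perp$. It has the same nonzero eigenvalues as $K_n^\perp$.

Put $\xi=\varepsilon/\sigma$ and $h_f=\sigma\sum_{j\ge1}\langle f,\psi_j\rangle z^j\in\mathcal A$. Then $(\langle f,x_t\rangle)_t=h_f\xi$. Let $\mathcal S=\{h_f:f\in\mathcal H_\parallel\}$, or $\mathcal S=\mathbb Rz$ if this space is zero. Its dimension $p$ lies between $1$ and $D$.

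Fix a basis $h_1,\dots,h_p$ of $\mathcal S$, let $\mathrm dh$ be Lebesgue measure in these coordinates, and put $\omega=h_1\xi\wedge\dots\wedge h_p\xi$. The map $h\mapsto h\xi$ sends $\|\omega\|\,\mathrm dh$ to Lebesgue measure on $\mathcal S\xi$.

**Step 1: a localised exponential inequality.** For $\tau>0$, define
$$J_\tau(h)=-\log\mathbb Ee^{-\tau\|h\xi\|^2}=\tfrac12\log\det(I+2\tau H^\top H).$$
For $h\in\mathcal S$ and $g\in\mathcal H_\perp$, put $v=(h+h_g)\xi$ and
$$\Phi_\tau(h,g)=\tfrac12\langle\xi,v\rangle-\tfrac14\|v\|^2-\tfrac\tau2\|h\xi\|^2-\tfrac12J_\tau(h).$$
Since $v_t$ depends only on $\xi_0,\dots,\xi_{t-1}$, we have $\mathbb E\exp(\langle\xi,v\rangle-\frac12\|v\|^2)=1$.

Let $\mathbb E_h$ denote expectation under the Gaussian law obtained by tilting the law of $\xi$ by $e^{-\tau\|h\xi\|^2}$. The coordinates of $\omega$ are polynomials of degree $p$. Gaussian hypercontractivity, applied to each coordinate, gives $(\mathbb E_h\|\omega\|^4)^{1/2}\le3^p\,\mathbb E_h\|\omega\|^2$. Hölder's inequality then gives $(\mathbb E_h\|\omega\|^2)^{1/2}\le3^p\,\mathbb E_h\|\omega\|$. By Cauchy–Schwarz,
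$$\mathbb E\big[\|\omega\|e^{\Phi_\tau(h,g)}\big]\le e^{-J_\tau(h)}(\mathbb E_h\|\omega\|^2)^{1/2}\le3^p\,\mathbb E\big[\|\omega\|e^{-\tau\|h\xi\|^2}\big].$$
The last expectation is our unnormalised localised prior density. Its integral over $\mathcal S$ is $(\pi/\tau)^{p/2}$.

Let $\nu=\mathcal N(0,\eta I)$ on $\mathcal H_\perp$, and put $\tau_j=\frac12Q^{-10}e^{-j}$, with $Q$ as in Proposition 10. By Tonelli's theorem, Markov's inequality and a union bound, with probability at least $1-\delta$, for all integers $j\ge1$,
$$\log\iint e^{\Phi_{\tau_j}(h,g)}\|\omega\|\,\mathrm dh\,\mathrm d\nu(g)\le\log\frac{3^p(\pi/\tau_j)^{p/2}e^j}{\delta}\le Cp\big(j+\log(p/\delta)\big).\tag{10}$$

**Step 2: the choice of posterior.** Work on the event (10) and the event of Proposition 10. Write $Z=Z_n(\eta)$ and $f^0=\frac12(V_n+I/\eta)^{-1}\sum_t\xi_tx_t$. Then
$$\langle\xi,h_{f^0}\xi\rangle=Z/2,\qquad\|h_{f^0}\xi\|^2+\|f^0\|^2/\eta=Z/4.\tag{11}$$
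Let $g^0$ be the projection of $f^0$ onto $\mathcal H_\perp$, and let $h^0=h_{f^0-g^0}\in\mathcal S$. By (11),
$$\|h^0\xi\|\le\tfrac12\sqrt Z\Big(1+\sqrt{\eta\|K_n^\perp\|}\Big).\tag{12}$$
Let $j$ be the least positive integer with $e^j\ge(1+\|h^0\xi\|)^2$.

Draw $h$ so that $h\xi$ is uniform on the unit ball of $\mathcal S\xi$ centred at $h^0\xi$. This ball has volume at least $p^{-p/2}$. On it, $\sqrt{2\tau_j}\,\|h\xi\|\le Q^{-5}$, so Proposition 10 gives $J_{\tau_j}(h)\le7p\log Q$.

Independently, draw $g\sim\mathcal N(g^0,(V^\perp+I/\eta)^{-1})$, and let $d^\perp=\operatorname{tr}(V^\perp(V^\perp+I/\eta)^{-1})$. The KL divergence of this law from $\nu$ is
$$\gamma_n^\perp(\eta)-d^\perp/2+\|g^0\|^2/(2\eta).$$
Under these draws, $v$ has mean $h_{f^0}\xi$, and $\|v\|^2$ has mean at most $\|h_{f^0}\xi\|^2+1+d^\perp$. By the Donsker–Varadhan inequality and (11), the left-hand side of (10) is at least
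$$\frac Z4-\frac{\|h_{f^0}\xi\|^2}4-\frac{\|f^0\|^2}{2\eta}-\gamma_n^\perp(\eta)-Cp\log\frac p\delta\ \ge\ \frac Z8-\gamma_n^\perp(\eta)-Cp\log\frac p\delta .$$
Combining this with (10) and (12) gives
$$Z\le8\gamma_n^\perp(\eta)+Cp\log\frac{p(1+\eta\|K_n^\perp\|)}\delta+Cp\log(1+Z).$$
The last term is at most $Z/2+C'p\log(2p)$ for a universal $C'$. The total failure probability is at most $7\delta$, and replacing $\delta$ by $\delta/7$ completes the proof. ∎

### B.2 Proof of Theorem 2

Write $\bar d=\bar d_n(\eta)$ and $r=\eta/\beta=2+\bar d$. Let $\mathcal H_\parallel$ be spanned by the eigenvectors of $\mathbb EV_n$ with eigenvalues $\bar\lambda_i>1/\beta$. Its dimension $p$ is at most $2\bar d$.

For these eigenvalues, $(1+\eta\bar\lambda_i)/(1+\beta\bar\lambda_i)\ge(1+r)/2\ge\sqrt r$. For the others, $\sum_i\log(1+\beta\bar\lambda_i)\le\sum_i\beta\bar\lambda_i\le2\bar d$. Thus
$$\tfrac p2\log r+\log\det(I+\eta\mathbb EV^\perp)\le2\bar\gamma_n(\eta,\beta)+2\bar d.\tag{13}$$

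The variable $U=\operatorname{tr}\big((I+\eta\mathbb EV^\perp)^{-1}\eta V^\perp\big)$ is a nonnegative Gaussian quadratic form with mean at most $\bar d$. Hence $U\le C\bar d\log(1/\delta)$ with probability at least $1-\delta/2$. Concavity of $\log\det$ and the bound $\eta\|\mathbb EV^\perp\|\le r$ give
$$2\gamma_n^\perp(\eta)\le\log\det(I+\eta\mathbb EV^\perp)+U,\qquad\eta\|K_n^\perp\|\le(1+r)U.$$
Apply Proposition 1 with $D=\max(p,1)$ and failure probability $\delta/2$. Its logarithmic term is at most $CD\log(r/\delta)$, so (13) gives $Z_n(\eta)\le C\Gamma$. Since $K_n-K_n^\perp$ is positive semi-definite of rank at most $p$, eigenvalue interlacing also gives $d_n(\eta)\le p+2\gamma_n^\perp(\eta)\le C\Gamma$.

Let $L=K_n(K_n+I/\eta)^{-1}$ and $\mathbf f=(\langle f^\star,x_t\rangle)_t$. At the inputs, the posterior has mean $Ly$ and covariance $\sigma^2L$. We have $\|L\varepsilon\|^2\le\sigma^2Z_n(\eta)$. Since $\lambda/(1+\eta\lambda)^2\le1/(4\eta)$ for $\lambda\ge0$, we also have $\|(I-L)\mathbf f\|^2\le\|f^\star\|^2/(4\eta)$. Therefore
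$$n\int R_n\,\mathrm dQ_{n,\eta}\le2\sigma^2Z_n(\eta)+\frac{\|f^\star\|^2}{2\eta}+\sigma^2d_n(\eta).\qquad∎$$

## Appendix C. Proof of Theorem 4

Write $Z=Z_n(\infty)$, and regard $\xi$ also as the polynomial $\sum_{t<n}\xi_tz^t$. If $a(z)=(1-\lambda z)^p$, the column space of the design is $\mathcal S\xi$, where
$$\mathcal S=\operatorname{span}(u,\dots,u^p),\qquad u=\frac z{1-\lambda z}.$$

Both parts use the classical device of reflecting zeros across the unit circle. Let $z_1,\dots,z_k$ be a conjugation-closed family of nonzero zeros of $\xi$ in the unit disc, and put
$$g(z)=\prod_j\frac{1-\bar z_jz}{1-z/z_j}.$$
Then $g\xi$ is a real polynomial of degree less than $n$, and $|g|=\prod_j|z_j|$ on the unit circle. Hence
$$\|g\xi\|=\|\xi\|\prod_j|z_j|.\tag{14}$$
Expand $g=1+\sum_{i\ge1}g_iu^i$, and put $\rho=\sum_{i>p}g_iu^i$. Then $h=1-g+\rho$ belongs to $\mathcal S$. We choose zeros for which the product in (14) is small and $\rho$ is negligible.

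### C.1 Part (a)

Let $L=p/30$, which we may assume to be large.

**Finding the zeros.** For $s=x+\mathrm iy$, put $F(s)=\xi(e^{-s/n})$ and $v(x)=\mathbb E|F(s)|^2=\sum_{t<n}e^{-2xt/n}$. Direct calculation gives
$$(\log v)''(x)=\frac1{n^2\sinh^2(x/n)}-\frac1{\sinh^2x}.$$
This is nonnegative, and it is at least $1/(3x^2)$ for $2\le x\le n$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$. Let $\varphi(s)=x_+\chi(x/L)\chi(y/L)$. By scaling, $\Delta\varphi$ is a signed measure of total variation at most $CL$. Green's formula gives
$$\sum_{F(s)=0}\varphi(s)=\frac1{4\pi}\iint\varphi\,(\log v)''\,\mathrm dx\,\mathrm dy+\frac1{2\pi}\int\log\frac{|F|}{\sqrt v}\,\mathrm d(\Delta\varphi).$$
The first term is at least $\frac L{12\pi}\log(L/4)$. The real or imaginary part of $F(s)$ is Gaussian with variance at least $v/2$, so $\mathbb E\big|\log(|F|/\sqrt v)\big|\le C$. The second term therefore has expected absolute value at most $CL$.

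With probability at least $1-C/\log p$, the sum is thus at least $L\log L/50$. A conjugate pair of zeros in $(0,L)\times(-L,L)$ has total real part at most $2L$. We can therefore select a conjugation-closed family of zeros $s_j=x_j+\mathrm iy_j$ in this box with
$$L\log L/50\le\Lambda:=\sum_jx_j\le L\log L.$$
Take $z_j=e^{-s_j/n}$. We have $\Lambda\le n/2$, and $\|\xi\|^2\ge n/2$ with probability at least $1-8/n$. Then (14) gives
$$\|\xi\|^2-\|g\xi\|^2=(1-e^{-2\Lambda/n})\|\xi\|^2\ge\Lambda/2.\tag{15}$$

**Bounding the remainder.** In terms of $u=z/(1-z)$, the $j$th factor of $g$ is
$$1+\frac{(1/z_j-\bar z_j)u}{1-(1/z_j-1)u}.$$
Here $|1/z_j-1|\le2L/n$ and $|1/z_j-\bar z_j|\le3x_j/n$. On the disc $|u|\le n/(4L)$, it follows that $|g|\le e^{3\Lambda/(2L)}\le L^2$. Cauchy's estimate gives $|g_i|\le L^2(4L/n)^i$.

The coefficient of $z^t$ in $u^i$ is $\binom{t-1}{i-1}$, so $\|T(u^i)\|_F\le n^i/(i-1)!$. Both $\|u^i\xi\|$ and $\langle\xi,u^i\xi\rangle$ have second moment $\|T(u^i)\|_F^2$. Thus $\|\rho\xi\|+|\langle\xi,\rho\xi\rangle|$ is at most
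$$\sum_{i>p}L^2(4L/n)^i\big(\|u^i\xi\|+|\langle\xi,u^i\xi\rangle|\big).$$
This sum does not depend on the selected zeros, and its expectation is at most $2L^2\sum_{i>p}(4L)^i/(i-1)!\le Ce^{-cp}$. It is therefore at most one with probability at least $1-Ce^{-cp}$.

Finally, $g\xi=\xi-h\xi+\rho\xi$ and $\langle\xi,h\xi\rangle\le\sqrt Z\|h\xi\|$. Hence
$$\|\xi\|^2-\|g\xi\|^2\le2(\sqrt Z+1)\|h\xi\|-\|h\xi\|^2+2\le(\sqrt Z+1)^2+2.$$
Comparison with (15) proves part (a).

### C.2 Part (b)

Let $\epsilon=2000\delta$ and $n=\lfloor\frac p4\log_2\frac1{2\epsilon}\rfloor$. By the choice of $\delta_0$, we may assume that $\epsilon$ is small and $n/p$ is large.

Write $\xi(z)=\xi_0+w(z)$. The Gaussian variable $w(\frac12)$ has variance at most $1/3$, while $w(\frac12+\epsilon)-w(\frac12)$ has variance at least $\epsilon^2$. Hence, with probability at least $1/4$,
$$|w(\tfrac12)|\le2,\qquad|w(\tfrac12+\epsilon)-w(\tfrac12)|\ge\epsilon,\qquad\|w\|^2\ge n/2.$$
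The standard Gaussian density exceeds $1/250$ on $[-3,3]$. Given such a $w$, the variable $-\xi_0$ therefore lies between $w(\frac12)$ and $w(\frac12+\epsilon)$ with probability at least $\epsilon/250$. So, with probability at least $2\delta$, we have $\|\xi\|^2\ge n/2$ and $\xi$ has a zero $z_1\in[\frac12,\frac12+\epsilon]$.

Reflect this zero. With $u=z/(1-2z)$,
$$g=1+\frac{(1/z_1-z_1)u}{1+(2-1/z_1)u},\qquad|g_i|\le2(4\epsilon)^{i-1}.$$
On $|z|\le1/4$ we have $|u|\le1/2$, and so $|\rho|\le2(2\epsilon)^p$. Summing Cauchy's estimates for the first $n$ coefficients gives $\|T(\rho)\|\le4^n(2\epsilon)^p\le\sqrt{2\epsilon}$. By (14),
$$\|\xi-h\xi\|=\|(g-\rho)\xi\|\le(\tfrac12+\epsilon+\sqrt{2\epsilon})\|\xi\|\le0.7\|\xi\|.$$
Therefore $Z\ge\|\xi\|^2-\|\xi-h\xi\|^2\ge n/4\ge cp\log(1/\delta)$, which proves part (b).

### C.3 The Quantile

For $n=p+1$, the column space is almost surely $\{0\}\times\mathbb R^p$. Then $Z\sim\chi_p^2$, so $q_p(\delta)\ge cp$ for all $p$ and $\delta\le1/2$. Together with parts (a) and (b), this gives $q_p(\delta)\ge cp\log(p/\delta)$. The upper bound is Corollary 3. ∎

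## Appendix D. Rates of Convergence

For $f=(\theta_j/\sqrt{\kappa_j})_j$, put $\theta(z)=\sum_{j\ge1}\theta_jz^j$. Whenever $\theta/a$ is bounded and analytic in the unit disc,
$$\langle f,\mathbb EV_nf\rangle=\sigma^2\|T(\theta/a)\|_F^2\le n\sigma^2\|\theta/a\|_{L^2}^2,\tag{16}$$
where the last norm uses normalised arc length on the unit circle. Let $\bar\lambda_1\ge\bar\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb EV_n$.

### D.1 Proof of Corollary 5

Since $b>1$, both $a$ and $\theta$ are continuous on the closed disc. The function $a$ has finitely many zeros there, say $q$ with multiplicity, and $|a|\ge a_0>0$ on the circle.

Require $\theta$ to vanish at these zeros and to satisfy $\theta_1=\dots=\theta_{j-1}=0$. These are at most $q+j-1$ real linear conditions. Under them, (16) is at most $n\sigma^2a_0^{-2}j^{-b}\|f\|^2$. The min–max principle gives $\bar\lambda_{q+j}\le n\sigma^2a_0^{-2}j^{-b}$.

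The sum $\sum_j\log(1+\eta\bar\lambda_{q+j})$ is therefore $O((n\eta)^{1/b})$. Each of the first $q$ eigenvalues contributes at most $1$ to $\bar d_n(\eta)$, and at most $\frac12\log(2+\bar d_n(\eta))$ to $\bar\gamma_n(\eta,\beta)$. Hence $\Gamma=O((n\eta)^{1/b})=O(n^{1/(1+b)})$, and Theorem 2 gives the result. ∎

### D.2 Proof of Corollary 6

Let $r=\varrho^{-1/2}>1$. On $|z|\le r$, Cauchy–Schwarz gives $|\theta(z)|\le C_\varrho\|f\|$, and so $|a|\le M:=1+C_\varrho B$.

Fix $r_1\in(1,r)$. Since $a(0)=1$, Jensen's formula bounds the number $q$ of zeros of $a$ in $|z|<r_1$ by $\log M/\log(r/r_1)$. Let $\Theta$ be the Blaschke product of that disc with these zeros. Then $a/\Theta$ has no zeros in the disc, is bounded by $M$, and has modulus at least one at the origin. Harnack's inequality for $\log(M/|a/\Theta|)$ gives $|a/\Theta|\ge a_0$ on the closed unit disc, where $a_0>0$ depends only on $\varrho$, $r_1$ and $B$.

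Suppose that $\theta$ vanishes at these $q$ zeros and that $\theta_1=\dots=\theta_{j-1}=0$. Schwarz's lemma gives $|\theta/\Theta|\le C_\varrho r_1^{-j}\|f\|$ on the unit circle. By (16) and the min–max principle, $\bar\lambda_{q+j}=O(nr_1^{-2j})$, uniformly over the ball.

It follows that $\bar d_n(1)=O(\log n)$. By (3), $\Gamma=O(\log n\log\log n)$, and Theorem 2 gives the result. ∎
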